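\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\len}{\mathrm{len}}

\title{Asymptotic Optimality of Constrained RRT* through Restarts:\\ A Counterexample and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained RRT* is the search that Lu, Sinha and Varakantham use to enforce safety in long horizon hierarchical reinforcement learning. Their main theorem asserts that it is asymptotically optimal under a cost constraint. We show that the theorem is false as stated, so it has no proof at full strength. In an obstacle-free environment that meets its hypotheses, the search has positive probability of never returning a path. We then give a short proof of a corrected theorem. If the unchanged search is restarted with doubling sample budgets, its best reward converges almost surely to the optimum, provided that the optimum can be approached with slack in the constraint. Neither the restarts nor this proviso can simply be dropped. The corrected theorem holds for every positive radius constant, and its proof needs no random graph or concentration bound.
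\end{abstract}

\section{Introduction}
A Reinforcement Learning (RL) agent that can move between nearby states can reach a distant goal if a planner supplies it with waypoints. Many such tasks also carry a budget: (a) a vehicle has limited charge; (b) a robot can tolerate limited exposure to hazards. The planner then faces the following challenge:
\begin{itemize}
\item Returning only paths that respect the budget, while approaching the shortest such path as the number of samples grows.
\end{itemize}
\citet{lu} address this challenge with Constrained RRT*, which adds a budget test to every edge of Informed RRT* \citep{gammell}. Their Theorem~1 claims almost sure convergence to the constrained optimum whenever the constant in the connection radius satisfies
\begin{equation}\label{eq:gamma}
\gamma\ \ge\ \gamma_0:=\big(2(1+1/d)\big)^{1/d}(\mu/\tau_d)^{1/d}.
\end{equation}
Here $d$ is the dimension, $\mu$ is the volume of the free space and $\tau_d$ is the volume of the unit ball.

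The difficulty is that a tree stores one route to each node. Among affordable routes the search prefers the shortest, even if that route spends budget that will be needed later. This defeats the claim. A fresh tree, however, has some chance of receiving its samples in an order that leaves it no choice to make. This observation yields a short proof once restarts are allowed.

\smallskip
\noindent\textbf{Contributions:} (1) We prove that one run of Constrained RRT* nearly matches any path with slack with positive probability, for every $\gamma>0$ (Lemma~\ref{lem:one}). (2) We deduce almost sure optimality with restarts (Theorem~\ref{thm:main}). (3) We disprove the original theorem in every dimension $d\ge2$ and for every $\gamma\ge\gamma_0$, once with a tight budget (Proposition~\ref{prop:tight}) and once with budget to spare (Theorem~\ref{thm:false}). Theorem~\ref{thm:main} is therefore a replacement for the original statement, not a proof of it.

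\smallskip
\noindent\textbf{Related Work:} \textit{Optimality of RRT*} was first analyzed by \citet{kf}, using a marked point process and a covering of a near-optimal path by balls. \citet{lu} adapt that argument. \citet{solovey} found a gap in the unconstrained argument concerning the order in which samples arrive. They proved convergence in probability for a larger radius, of order $(\log n/n)^{1/(d+1)}$, using time windows and balls of two sizes. They do not treat budgets.

\textit{Failure of optimal substructure} in risk-aware planning is studied by \citet{salzman}. Closest to our second counterexample, \citet{razzaq} show that the SST planner is incomplete under a cost constraint because it retains one representative per neighborhood. They repair it by retaining locally Pareto-optimal nodes. \citet{moncton} describe a related crowding-out effect in SST. Our example uses the same mechanism. What we add is a proof that it can persist forever in Constrained RRT*, whose neighborhoods shrink to zero.

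\textit{Restarts} are a classical tool for randomized algorithms \citep{luby}, and restarted RRT is among the planners benchmarked by \citet{luo}. Asking samples to visit a chain of balls in order is the standard way to prove completeness of RRT \citep{kleinbort}. We combine these two ideas with a last-exit choice of the balls, as in loop erasure, which forces the tree to retain the chain.

\subsection{Problem Formulation}
Let $S_{free}\subset\mathbb R^d$, $d\ge2$, be compact with volume $\mu>0$. The states that count as near the goal form a closed ball $G$ of positive radius, which does not contain the start $s_O$. A \emph{path} is a rectifiable curve $\sigma:[0,1]\to S_{free}$ with $\sigma(0)=s_O$. It is a \emph{solution} if $\sigma(1)\in G$. Its reward is $R_\sigma=-\len(\sigma)$.

Following \citet{lu}, we take the lower-level value function $V$ to be exact. Thus $D=-V$ is the obstacle-avoiding distance, and $D(x,y)\ge|x-y|$, with equality if the segment $xy$ is free. A list of waypoints $(s_0=s_O,s_1,\dots,s_m)$ is regarded as the path that joins them by shortest routes. Its cost is
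\[
C=CVaR_\alpha\Big(\sum_{i=1}^m\mathbf V_c(s_{i-1},s_i)\Big),
\]
where the random edge costs $\mathbf V_c$ are nonnegative and $CVaR_\alpha(\mathbf X)=\inf_t\{t+\mathbb E(\mathbf X-t)^+/\alpha\}$ for $0<\alpha\le1$ \citep{ru}. As in the original formulation, a general path also has a cost $C_\sigma$, independent of its parametrization. We use only one feature of this model: \emph{deleting a final piece or a loop does not increase the cost}.

Given a threshold $K$, the problem is to attain
\[
R^*(K)=\sup\{R_\sigma:\ \sigma\text{ is a solution with }C_\sigma\le K\}.
\]

\section{Approach}
We leave the search itself unchanged and alter only how it is called.

\smallskip
\noindent\textbf{Algorithm Description:} Algorithm~\ref{alg:one} restates Constrained RRT*. We count the root as sample $X_1$, and iteration $n\ge2$ uses the radius
\[
\rho_n=\min\{\eta,\ \gamma(\log n/n)^{1/d}\},\qquad \gamma,\eta>0.
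\]
Write $L(v)$ for the length of the current tree path to node $v$. An edge $(v,x)$ is \emph{valid} if that path, extended to $x$, costs at most $K$.

\begin{algorithm}[ht]
\caption{Constrained RRT* \citep{lu}, with $N$ samples}\label{alg:one}
\DontPrintSemicolon
Start the tree at $X_1=s_O$\;
\For{$n=2,\dots,N$}{
Draw $X_n$ and set $x=X_n$\;
If no node is within $\rho_n$ of $x$, move $x$ toward its nearest node until one is\;
Among nodes $v$ within $\rho_n$ of $x$ with $(v,x)$ valid, attach $x$ to one that minimizes $L(v)+D(v,x)$; if there is none, go to the next iteration\;
Make $x$ the parent of each node $v$ within $\rho_n$ with $(x,v)$ valid and $L(x)+D(x,v)<L(v)$\;
If $x\in G$, record the tree path to $x$\;
}
\Return the shortest recorded path
\end{algorithm}

Sampling follows Informed RRT*. The draws are independent and uniform on $S_{free}$ until a solution is recorded, and are restricted to an ellipsoid afterwards. All our arguments stop at the first recorded solution of a run, so we may treat $X_2,X_3,\dots$ as independent and uniform.

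Rewiring never increases any $L(v)$. It also leaves the path to the new node $x$ intact, because an ancestor of $x$ cannot be improved through $x$. Hence every recorded path costs at most $K$.

\begin{algorithm}[ht]
\caption{Restarted Constrained RRT*}\label{alg:two}
\DontPrintSemicolon
\For{$N=2,4,8,\dots$}{
Run Algorithm~\ref{alg:one} from scratch with $N$ samples and fresh randomness\;
Keep the shortest path returned by any run so far\;
}
\end{algorithm}

\smallskip
\noindent\textbf{Theoretical Results:} We first recall the hypotheses of the original claim.

\textit{Background}: For paths with a common start, convergence in the BV norm of \citet{kf} is equivalent to convergence in the total variation distance $\TV(\sigma-\sigma')$. Closeness of paths always refers to this distance. It bounds both the uniform distance and the difference in length.

A solution is \emph{clear} if it lies in the interior of $S_{free}$. A solution $\sigma$, parametrized at constant speed, has \emph{weak clearance} if it is a limit of clear solutions. We call it \emph{regular} if, in addition, $C_{\sigma_j}\to C_\sigma$ for all paths $\sigma_j\to\sigma$, waypoint lists included.

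Let $Y_n$ be the best reward found in a total of $n$ iterations, with $Y_n=-\infty$ if no solution has been found.

\begin{definition}[after \citealp{lu}]
An algorithm is asymptotically optimal with constraints at threshold $K$ if every path it returns costs at most $K$ and $\mathbb P(\limsup_nY_n=R^*(K))=1$.
\end{definition}

The robustness and clearance assumptions of \citet{lu} amount to the existence of a regular optimal solution. Their requirement that the clear approximations cost at most $K+\epsilon$ then holds automatically. Their Theorem~1 says that this assumption and \eqref{eq:gamma} make Algorithm~\ref{alg:one} asymptotically optimal with constraints.

\textit{The corrected statement}: Random samples can only approximate a given path, so the approximations must be affordable too.

\begin{definition}
A solution $\sigma$ has \emph{slack} at threshold $K$ if it is injective, it has weak clearance, and for some $\delta>0$ every waypoint list within $\delta$ of $\sigma$ costs at most $K$.
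\end{definition}

In particular, an injective regular solution with $C_\sigma<K$ has slack.

\begin{lemma}\label{lem:one}
Let $\gamma,\eta,\epsilon>0$ and let $\sigma$ have slack. There are $N$ and $p>0$ such that, with probability at least $p$, Algorithm~\ref{alg:one} records a solution of reward at least $R_\sigma-\epsilon$ within its first $N$ samples.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $\gamma,\eta>0$. Every path returned by Algorithm~\ref{alg:two} costs at most $K$, and almost surely
\begin{equation}\label{eq:main}
\sup\{R_\sigma:\sigma\text{ has slack at }K\}\ \le\ \lim_nY_n\ \le\ R^*(K).
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] If a regular optimal solution costs less than $K$, then Algorithm~\ref{alg:two} is asymptotically optimal with constraints at $K$.
\item[(b)] If every threshold in an open interval has a regular optimal solution, then Algorithm~\ref{alg:two} is asymptotically optimal with constraints at all but countably many of these thresholds.
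\item[(c)] If $K$ has a regular optimal solution and Algorithm~\ref{alg:two} is run with threshold $K+\epsilon$ for any $\epsilon>0$, then $\lim_nY_n\ge R^*(K)$ almost surely.
\end{enumerate}
\end{theorem}

Part (b) allows the optimal path to spend the entire budget. Part (c) uses only the original hypotheses.

The full proofs are in the Appendix. For the lemma, we (1) place each waypoint at the last exit of a clear path from a ball around the previous waypoint, (2) check that the resulting polygon is close to $\sigma$, and (3) ask the samples to wait near the start until the radius is small and then visit the waypoints in order. Each new sample along the chain sees only its predecessor, so the tree must contain the chain. The theorem follows by independent repetition.

\section{Counterexamples}
Two environments show why both corrections are needed. In both, $e_1$ is the first coordinate vector and
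\[
\ell=4d+3,\qquad S_{free}=[-\ell-5,\ell+5]^d,\qquad s_O=0,\qquad G=\{x:|x-(\ell+3)e_1|\le1\}.
\]
The cost is $C_\sigma=\int_\sigma h\,ds$ for a $1$-Lipschitz hazard intensity $h$ with values in $[0,1]$. It is deterministic, so neither $\alpha$ nor the convention for CVaR matters.

Every solution in such an environment is regular. Indeed,
\[
|C_{\sigma'}-C_\sigma|\le(1+\len(\sigma))\,\TV(\sigma'-\sigma).
\]
Moreover, if $\sigma_0$ is the segment from $0$ to the center of $G$, then $(1-t)\sigma+t\sigma_0$ is a clear solution that tends to $\sigma$ as $t\downarrow0$.

\smallskip
\noindent\textbf{Navigation with a Tight Budget:} The first environment shows that restarts alone do not rescue the claim.

\begin{proposition}\label{prop:tight}
Let $h\equiv1$ and $K=\ell+2$. A regular optimal solution exists, but for all $\gamma,\eta>0$, almost surely neither algorithm ever records a solution.
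\end{proposition}
\begin{proof}
The only affordable solution is the segment from $0$ to $g=(\ell+2)e_1$, so a node must be placed exactly at $g$. Whether or not the draw is moved, this requires it to lie on a line through $g$ and an existing node. At each iteration there are finitely many such lines, and they have volume zero because $d\ge2$.
\end{proof}

\noindent\textbf{Navigation with a Winding Safe Route:} The second environment shows that slack alone does not rescue the claim. Let $\Gamma$ be a simple polygonal arc from $0$ to $e_1$ that is longer than $\ell$ and lies in the open unit ball except for its endpoint $e_1$. Set
\[
h(x)=\min\{1,\operatorname{dist}(x,\Gamma)\},\qquad T=\ell+\tfrac12 .
\]
Following $\Gamma$ and then the first coordinate axis gives a clear solution of cost $\int_1^{\ell+2}\min\{1,t-1\}\,dt=T$.

\begin{theorem}\label{thm:false}
In this environment there is $c>0$ such that every $K\in(T,T+c)$ has a regular optimal solution and the following holds. For every $\gamma\ge\gamma_0$ and $\eta>0$, with positive probability Algorithm~\ref{alg:one} never records a solution, however long it runs. Hence Theorem~1 of \citet{lu} is false.
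\end{theorem}

The proof, in the Appendix, shows that (1) an affordable solution must travel farther than $\ell$ before it leaves the unit ball, and (2) with positive probability, every node ever placed in that ball receives a shorter route. By Theorem~\ref{thm:main}(b), Algorithm~\ref{alg:two} converges to the optimum for all but countably many of the same thresholds.

\section{Discussion}
The budget test in Constrained RRT* guarantees that returned paths are affordable, but not that an affordable path is ever found. Restarts restore the intended guarantee whenever the optimum can be approached with slack. They also account for the brevity of the proof, since an event of positive probability suffices where a single-run analysis needs probability tending to one.

The results have limits. The probability $p$ in Lemma~\ref{lem:one} is extremely small, so the theorem gives no useful rate and does not explain the practical benefit of rewiring. We do not decide whether a single run of unconstrained RRT* is asymptotically optimal with the radius $\rho_n$. We have worked from the algorithm, definitions and theorem in the main text of \citet{lu}, and have not examined their appendix. Our counterexamples do not bear on their experimental findings. A natural next step is a convergence rate for a planner that keeps several routes per neighborhood, as in \citet{razzaq}, under a CVaR constraint.

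\appendix
\section{Appendix: Proofs}

\subsection{Proof of Lemma~\ref{lem:one}}
Take $\delta<\epsilon$ as in the definition of slack, and take clear solutions $\sigma_j\to\sigma$. By adding a small linear term $t\mapsto tv_j$, we may assume that $\sigma_j$ ends in the interior of $G$. Since $\rho_j\to0$, by repeating terms of the sequence we may also assume that the $2\rho_j$-neighborhood of $\sigma_j$ is free for all large $j$. For large $j$ we also have $\rho_j>\rho_{j+1}>\cdots$.

\smallskip
\noindent\textit{(1) Last exits.} For such a $j$, put $p_1=\dots=p_j=s_O$ and $t_j=0$. For $n\ge j$, as long as $t_n<1$, define
\[
t_{n+1}=\max\{t\in[0,1]:|\sigma_j(t)-p_n|\le\rho_{n+2}\},\qquad p_{n+1}=\sigma_j(t_{n+1}).
\]
The times increase strictly, and $|p_{n+1}-p_n|=\rho_{n+2}$ unless $t_{n+1}=1$. As $\sum_n\rho_n=\infty$ and $\sigma_j$ has finite length, we reach $t_N=1$ for some $N$. We have
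\begin{equation}\label{eq:chain}
\begin{aligned}
|p_n-p_{n-1}|&<\rho_n &&(j+1\le n\le N),\\
|p_n-p_i|&>\rho_n &&(j+2\le n\le N,\ \ i\le n-2).
\end{aligned}
\end{equation}
The first line holds because $\rho_{n+1}<\rho_n$. For the second it suffices to take $i\ge j$. Then $t_n>t_{i+1}$, so maximality of $t_{i+1}$ gives $|p_n-p_i|>\rho_{i+2}\ge\rho_n$.

\smallskip
\noindent\textit{(2) The polygon is close to $\sigma$.} Let $I$ denote linear interpolation at the times $t_j,\dots,t_N$, so that $I\sigma_j$ is the polygon $(p_j,\dots,p_N)$. Observe that
\[
|\sigma(t_{n+1})-\sigma(t_n)|\le\rho_j+\TV(\sigma_j-\sigma).
\]
Since $\sigma$ is injective, its inverse is uniformly continuous, so the mesh of the partition tends to $0$ as $j\to\infty$. The derivative of $I\sigma$ is the average of $\dot\sigma$ on each interval of the partition, and therefore tends to $\dot\sigma$ in $L^1$. (This is clear for continuous functions, and extends by density because averaging is an $L^1$ contraction.) Interpolation does not increase total variation, so
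\[
\TV(I\sigma_j-\sigma)\le\TV(\sigma_j-\sigma)+\TV(I\sigma-\sigma)\longrightarrow0 .
\]
Fix $j$ for which the left side is less than $\delta$. This also fixes $N$.

\smallskip
\noindent\textit{(3) The tree has no choice.} Consider the event that $|X_n-p_n|<\beta$ for $2\le n\le N$. For small enough $\beta>0$, it has probability $p=(\tau_d\beta^d/\mu)^{N-1}$ and implies the following.
\begin{itemize}
\item The inequalities \eqref{eq:chain} hold with the samples in place of the waypoints. Also $|X_n-s_O|<\rho_n$ for $2\le n\le j+1$, and $X_N\in G$.
\item The list $P=(s_O,X_{j+1},\dots,X_N)$ has free segments and is within $\delta$ of $\sigma$. The same holds if any one of $X_2,\dots,X_j$ is inserted after $s_O$, with the extra edge traversed in a sufficiently short time.
\end{itemize}
By slack, these lists cost at most $K$, and hence so do their prefixes.

Thus each of $X_2,\dots,X_{j+1}$ has a valid straight edge from the root. Almost surely no three samples are collinear, so each becomes a child of the root, and no rewiring can improve it. For $n\ge j+2$, by induction, the only node within $\rho_n$ of $X_n$ is $X_{n-1}$. The edge between them is valid because it completes a prefix of $P$. So $X_n$ is attached to $X_{n-1}$ and nothing is rewired.

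The first sample to land in $G$ therefore records a prefix of one of the lists above. Its length is at most $\len(\sigma)+\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Every recorded path costs at most $K$, so the nondecreasing sequence $Y_n$ is bounded by $R^*(K)$. Fix $\epsilon>0$ and a solution $\sigma$ with slack. By Lemma~\ref{lem:one}, all but finitely many runs reach reward $R_\sigma-\epsilon$ with probability at least $p$ each. The runs are independent, so almost surely one of them does. Countably many choices of $\sigma$ and $\epsilon$ give \eqref{eq:main}.

An optimal solution at constant speed is injective, since deleting a loop would shorten it at no extra cost. A regular optimal solution therefore has slack at every threshold above its cost. This proves (a) and (c). It also shows, in (b), that $\lim_nY_n\ge R^*(K')$ for every $K'<K$ in the interval. The function $R^*$ is monotone, so it is continuous at all but countably many $K$. At any point of continuity, letting $K'\uparrow K$ proves (b). \qed

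\subsection{Proof of Theorem~\ref{thm:false}}
We use two standard facts. Paths in the cube with a common Lipschitz bound form a compact set under uniform convergence (Arzel\`a--Ascoli). On such a set, length and $\int_\sigma h\,ds$ are lower semicontinuous. Consequently every $K\ge T$ has an optimal solution, and we have seen that all solutions are regular.

\smallskip
\noindent\textit{(1) Short exits are unaffordable.} A path of zero cost stays on $\Gamma$, so it can reach the unit sphere only by covering all of $\Gamma$. By compactness, the paths of length at most $\ell$ from $0$ to the unit sphere therefore have a minimum cost $c>0$. Since $h(x)\ge\min\{1,|x|-1\}$, travel from the unit sphere to $G$ costs at least $T$. Fix $K\in(T,T+c)$. Then no affordable solution meets the unit sphere within length $\ell$.

It now suffices to show that, with positive probability, up to and including the first recorded solution,
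\begin{equation}\label{eq:short}
\text{every node $v$ with $|v|<1$ has }L(v)\le4d+1 .
\end{equation}
Indeed, on that solution consider the last node before the first visit to the unit sphere. The sphere is reached along a segment of length at most $2$ from this node, hence within total length $4d+3=\ell$. This is impossible for a recorded path.

Since $h\le1$, cost never exceeds length. Since also $L$ never increases, we have the following rule.
\begin{itemize}
\item[$(*)$] Let $x$ be the draw at iteration $n$, or the point to which it is moved. If a node $v$ has $|v-x|\le\rho_n$ and $L(v)+|v-x|\le b\le K$, then $x$ is inserted and $L(x)\le b$ from then on.
\end{itemize}

\noindent\textit{(2) A covering event.} Put $r(t)=\gamma_0(\log t/t)^{1/d}$, $\lambda=2+2/d$ and $U=[-2,2]^d$. Choose $\theta\in(0,1)$ with $\lambda\theta^{d+2}>2$, and put $M=2/(\theta-\theta^2)$. For an integer $k$, list the $N=(4k+1)^d$ points of $k^{-1}\mathbb Z^d\cap U$ as $z_1=0,z_2,\dots,z_N$, in order of nondecreasing norm $\|\cdot\|_1$. For all large $k$,
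\begin{equation}\label{eq:large}
r(N)\le\eta,\qquad r(MN)\ge d/k,\qquad \sum_{a\ge0}r(N\theta^{-a})\le1 .
\end{equation}
In particular $\rho_n\ge r(\max\{n,N\})$ for all $n\ge2$. Define two events.
\begin{itemize}
\item[$A$:] $|X_i-z_i|<1/(2k)$ for all $i\le N$.
\item[$B$:] For every $n\ge MN$, every point of $U$ is within $r(n)$ of some $X_i$ with $N<i\le\theta n$.
\end{itemize}
They are independent, and $\mathbb P(A)>0$. To estimate $\mathbb P(B)$, fix $n\ge MN$ and take a $(1-\theta)r(n)$-net of $U$ with $O(n)$ points. There are at least $\theta^2n$ indices in $(N,\theta n]$. Each draw falls within $\theta r(n)$ of a given net point with probability $\lambda\theta^d(\log n)/n$. So the requirement at $n$ fails with probability $O(n^{1-\lambda\theta^{d+2}})$, with a constant independent of $k$. This is summable. Hence we can fix $k$ so large that \eqref{eq:large} holds and $\mathbb P(A\cap B)>0$.

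On $A$, every point of $U$ is within $(\sqrt d+1)/(2k)\le r(MN)$ of one of the first $N$ samples. Thus, on $A\cap B$,
\begin{equation}\label{eq:cover}
\text{for all $n>N$, every point of $U$ is within $r(n)$ of some $X_i$ with $i\le\max\{N,\theta n\}$.}
\end{equation}

\noindent\textit{(3) All routes in the unit ball are short.} Assume $A\cap B$. Each $z_i\ne0$ has an earlier grid neighbor whose norm $\|\cdot\|_1$ is smaller by $1/k$. The corresponding samples are within $2/k\le\rho_i$ of each other. By $(*)$ and induction, the first $N$ samples are all inserted, with $L(X_i)\le2\|z_i\|_1\le4d$.

Now let $x$, with $|x|<1$, be inserted at an iteration $n_0>N$. Apply \eqref{eq:cover} to $x$ at time $n_0$ to obtain $X_{n_1}$. Apply it to $X_{n_1}$ at time $n_1$ to obtain $X_{n_2}$, and continue until an index $n_q\le N$ appears. The indices above $N$ shrink by a factor of at most $\theta$ at each step, that is, $n_{a+1}\le\theta n_a$ for $a<q-1$. So the chain has length at most
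\[
\sum_{a<q}r(n_a)\le\sum_{a\ge0}r(N\theta^{-a})\le1 .
\]
The same bound on its initial pieces keeps the chain inside $U$, which justifies each use of \eqref{eq:cover}.

Finally, read the chain in order of arrival, starting from the node $X_{n_q}$ with $L(X_{n_q})\le4d$. Since $4d+1<K$, rule $(*)$ applies at every step. It inserts each point of the chain and gives $L(x)\le4d+1$. This proves \eqref{eq:short}. \qed

\smallskip
\noindent\textit{Remark.} The proof uses only lower bounds on the radius. It therefore also applies to the larger radius of \citet{solovey}, and when the radius is computed from the number of tree nodes instead of the number of samples.

\end{document}
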